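\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\ADh}{\widehat{\mathrm{AD}}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\Prt}{\Prob_t}
\newcommand{\Prnu}{\Prob_\nu}

\begin{document}

\title[The half-window theorem]{A Short Proof of the Half-Window Theorem\\ for Random Transpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For how long can $m$ randomly sampled cards reveal that a deck of $n$ has not been mixed by random transpositions? Singhania showed that, as $m,n\to\infty$, the number of fixed cards in the sample does so until about $\frac n2\ln m$ steps, and their average displacement until about $\frac n4\ln m$ steps, after which threshold tests on the displacement fail if $m=o(n)$. We give a short proof of this theorem. Because the law of the deck is invariant under relabelling, the total sampled displacement divided by $n$ is a sum of $m$ independent variables, minus a third of the number of fixed cards, plus an error controlled in mean square. All three parts of the theorem then follow from one count of fixed cards. No martingale and no finite-population limit theorem is needed. For $m=o(n)$ the argument also gives the limiting power inside the transition.
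\end{abstract}

\maketitle

\section{Introduction}

A statistic of a Markov chain may reach its equilibrium law well before the chain does \cite{Rabinovich2020,White2019}, and a test built on that statistic will then overlook the remaining disequilibrium. The random transposition shuffle, which mixes in $\frac12n\ln n$ steps \cite{DiaconisShahshahani1981}, offers a clean example. Let an observer see the positions of $m$ random cards, with $m\to\infty$. Singhania's half-window theorem \cite[Theorem~6.3]{Singhania2026} says that counting the sampled cards that sit in their original places detects the shuffle until about $\frac n2\ln m$ steps. Averaging the displacements of the same cards detects it until about $\frac n4\ln m$ steps, and when $m=o(n)$ no threshold on this average works afterwards.

The proof in \cite{Singhania2026}, which is the only one we know of, treats the two statistics separately. For the displacement it computes the exact mean, bounds the variance of the deck average with a martingale, and passes to the sample by the law of total variance. A second martingale argument shows that the variance within the deck concentrates, so that H\'ajek's central limit theorem for finite populations \cite{Hajek1960} can be applied conditionally on the deck. The fixed cards are handled by counting cards that were never touched.

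We show that this last count already contains everything one needs to know about the dynamics. The reason is that the law of the deck is invariant under conjugation. For any such law, if $K$ of the sampled cards are fixed,
\[
\frac{\text{total displacement of the sample}}{n}
=\bigl(\text{sum of $m$ i.i.d.\ variables}\bigr)-\frac K3+\text{error},
\]
with an error of order at most $m/\sqrt n+\sqrt{\E K}$ in $L^2$. After $t$ steps $K$ is about $me^{-2t/n}$. The count detects the shuffle while $K$ is large compared with $1$, and the displacement while $K$ is large compared with the noise $\sqrt m$, which accounts for the factor of two. This gives the theorem in full, under its original hypotheses. Apart from elementary inequalities, we quote only the central limit theorem for i.i.d.\ variables and the fact that convergence to a continuous distribution function is uniform.

The tools have a history. H\'ajek \cite{Hajek1961} approximated permutation statistics in mean square by sums of independent variables. Coupling ranks with independent uniform variables was used by Angus \cite{Angus1995} for the oscillation of a permutation, and by Xia, Guan and Xu \cite{XiaGuanXu2025} for Spearman's footrule under the uniform law. Closest to our argument is the work of Dubach \cite[Lemma~1.1]{Dubach2024}, who builds conjugation-invariant permutations by placing independent uniform labels along the cycles, and exploits the sparse dependence that results. We use his construction. The count of untouched cards is the classical lower-bound argument for this shuffle \cite{LevinPeresWilmer2009}, and we take it over from \cite{Singhania2026}. Our contribution is the reduction of the sampled displacement to that count.

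Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:before} contains the whole proof. Section~\ref{sec:equilibrium}, which the proof does not use, derives the equilibrium variance law, scale invariance and floor of the shuffle in \cite{Singhania2026} from one covariance. Section~\ref{sec:discussion} comments on the hypotheses and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The shuffle and its symmetry}

Throughout, $n\ge2$, $1\le m\le n$, $[n]=\{1,\dots,n\}$ and $\lambda=1-2/n$. We write $\|X\|_2=(\E X^2)^{1/2}$.

\begin{definition}[Random transposition shuffle]
Let $a_0,b_0,a_1,b_1,\dots$ be independent and uniform on $[n]$. Put $\pi_0=\mathrm{id}$ and $\pi_{t+1}=(a_t\,b_t)\circ\pi_t$, where $(a\,a)=\mathrm{id}$. Card $i$ occupies position $\pi_t(i)$ at time $t$.
\end{definition}

A subscript $t$ on $\Prob$ or $\E$ means that the deck $\pi$ is $\pi_t$, and a subscript $\nu$ means that it is a uniform permutation. A random permutation $\pi$ is \emph{conjugation-invariant} if $g\pi g^{-1}$ has the law of $\pi$ for every fixed permutation $g$. The uniform permutation has this property. So does $\pi_t$, because conjugating it by $g$ just replaces each $a_s,b_s$ by $g(a_s),g(b_s)$.

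\subsection{The two statistics}

\begin{definition}[Sampled displacement and fixed cards]
Let $S$ be a uniform $m$-element subset of $[n]$, independent of the deck $\pi$. Set
\[
\ADh_m=\frac1m\sum_{i\in S}|\pi(i)-i|,\qquad
Z=\sqrt m\,\Bigl(\frac{\ADh_m}{n}-\frac13\Bigr),\qquad
K=\#\{i\in S:\pi(i)=i\}.
\]
\end{definition}

Under $\nu$ the position of each card is uniform, so
\[
\AD_\infty:=\E_\nu\ADh_m=\frac{n^2-1}{3n},\qquad \E_\nu K=\frac mn\le1 .
\]
We put $\sigma_m^2=\Var_\nu(\ADh_m)$. The continuous analogue of a displacement is $\xi=|U-V|$, with $U,V$ independent and uniform on $[0,1]$. It has mean $1/3$ and variance $1/18$.

\section{Detection before equilibrium}\label{sec:before}

\subsection{Counting fixed cards}

The first lemma is the only place where we follow the shuffle in time.

\begin{lemma}\label{lem:fixed}
For every $t\ge0$,
\[
\E_tK\le1+m\lambda^t,\qquad \E_t|K-m\lambda^t|\le1+\sqrt{1+m\lambda^t}.
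\]
\end{lemma}

\begin{proof}
Write $x=m\lambda^t$. In one step a fixed card leaves its place with probability $2/n-2/n^2$, and any other card returns to its place with probability $2/n^2$. Hence $p_t=\Prob(\pi_t(i)=i)$ satisfies $p_{t+1}=\lambda p_t+2/n^2$ with $p_0=1$. So $p_t=\lambda^t+(1-\lambda^t)/n$, and $\E_tK=mp_t\le1+x$.

Let $N\le K$ count the elements of $S$ that do not occur among $a_0,b_0,\dots,a_{t-1},b_{t-1}$. Then $\E N=m(1-1/n)^{2t}\ge x$ and $\E[N(N-1)]=m(m-1)\lambda^{2t}\le x^2$, so $\Var N\le\E N\le1+x$. Now take expectations in $|K-x|\le(K-N)+|N-\E N|+(\E N-x)$.
\end{proof}

\subsection{Independent labels}

The second lemma uses only the symmetry.

\begin{lemma}\label{lem:labels}
Let $\pi$ be any conjugation-invariant random permutation of $[n]$. The pair $(Z,K)$ can be realised on a probability space on which
\begin{equation}\label{eq:main}
Z=G-\frac{K}{3\sqrt m}+\varepsilon,\qquad
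\|\varepsilon\|_2\le3\sqrt{\frac mn}+2\sqrt{\frac{\E K}{m}}\le5,
\end{equation}
where $\sqrt m\,G$ is distributed as a sum of $m$ independent copies of $\xi-1/3$.
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_n,V_1,\dots,V_n$ be independent uniform variables on $[0,1]$, independent of $(\pi,S)$, and let $r(i)$ be the rank of $U_i$ among $U_1,\dots,U_n$. By conjugation invariance, $(r\pi r^{-1},r(S))$ has the law of $(\pi,S)$, and this relabelling does not change $K$. We may therefore take
\[
Z=\frac{W-m/3}{\sqrt m},\qquad W=\frac1n\sum_{i\in S}|r(\pi(i))-r(i)|.
\]

First replace ranks by labels, setting $T=\sum_{i\in S}|U_{\pi(i)}-U_i|$. Given $U_i$, the variable $r(i)-1$ is binomial with parameters $n-1$ and $U_i$, so
\[
\E\bigl(r(i)-nU_i\bigr)^2=\E\bigl[(n-1)U_i(1-U_i)+(1-U_i)^2\bigr]=\frac{n+1}{6}\le\frac n4 .
\]
Given $(\pi,S)$, the difference $|W-T|$ is at most a sum of $2m$ terms $|r(j)/n-U_j|$. Hence $\|W-T\|_2\le m/\sqrt n$.

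Next, give a fresh label to every card that lands inside $S$. For $i\in S$ put
\[
\xi_i=\begin{cases}|U_{\pi(i)}-U_i|,&\pi(i)\notin S,\\ |V_i-U_i|,&\pi(i)\in S,\end{cases}
\qquad
\Delta_i=|U_{\pi(i)}-U_i|-\xi_i+\tfrac13\mathbf 1\{\pi(i)=i\}.
\]
Condition on $(\pi,S)$. No label appears in two of the $\xi_i$, so they are independent copies of $\xi$, and $G=m^{-1/2}\sum_{i\in S}(\xi_i-1/3)$ has the required law. Each $\Delta_i$ has mean zero, is bounded by $1$ in absolute value, and vanishes unless $\pi(i)\in S$. As a function of $U_i,U_{\pi(i)},V_i$, it is independent of $\Delta_j$ unless $j\in\{\pi^{-1}(i),i,\pi(i)\}$. Expanding the square and then averaging over $(\pi,S)$ gives
\[
\E\Bigl(\sum_{i\in S}\Delta_i\Bigr)^2\le3\,\E\,\#\{i\in S:\pi(i)\in S\}\le3\Bigl(\E K+\frac{m^2}{n}\Bigr),
\]
since two distinct points both lie in $S$ with probability at most $(m/n)^2$. Finally $\sum_i\Delta_i=T-\sum_i\xi_i+K/3$, so \eqref{eq:main} holds with $\varepsilon=m^{-1/2}\bigl(W-T+\sum_i\Delta_i\bigr)$. The bound by $5$ uses $K\le m\le n$.
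\end{proof}

\subsection{The half window}

\begin{theorem}[Half window, {\cite[Theorem~6.3]{Singhania2026}}]\label{thm:half}
Fix $\alpha\in(0,1)$. Let $m\le n$ and $t$ depend on $n$, with $m\to\infty$ as $n\to\infty$, and consider tests of $\Prnu$ against $\Prt$.
\begin{enumerate}
\item[(a)] The rejection region $\{\ADh_m<\AD_\infty-\sigma_m/\sqrt\alpha\}$ has level at most $\alpha$. Its power tends to one if $\lambda^t\sqrt m\to\infty$.
\item[(b)] If $m/n\to0$ and $\lambda^t\sqrt m\to0$, then
\[
\sup_x\bigl|\Prt(\ADh_m\le x)-\Prnu(\ADh_m\le x)\bigr|\to0 .
\]
In particular, power minus level tends to zero for every threshold test on $\ADh_m$.
\item[(c)] The rejection region $\{K\ge\lceil1/\alpha\rceil\}$ has level at most $\alpha$. Its power tends to one if $m\lambda^t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (c), the level follows from $\E_\nu K\le1$ and Markov's inequality. If $m\lambda^t\to\infty$, Lemma~\ref{lem:fixed} shows that $K/(m\lambda^t)\to1$ in probability under $\Prt$, which gives the power.

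For (a), the level is Chebyshev's inequality. The region is $\{Z<z\}$ with $z=\E_\nu Z-(\Var_\nu Z/\alpha)^{1/2}$. Since $\E_\nu K^2\le m\,\E_\nu K\le m$, \eqref{eq:main} gives $\|Z\|_2\le18^{-1/2}+1/3+5$ under $\nu$, so $z$ stays bounded. If $\lambda^t\sqrt m\to\infty$, then under $\Prt$ we again have $K/(m\lambda^t)\to1$, and hence $K/\sqrt m\to\infty$, in probability. As $G+\varepsilon$ is bounded in $L^2$, \eqref{eq:main} shows that $Z\to-\infty$ in probability.

For (b), we have $\E K/\sqrt m\le m^{-1/2}+\lambda^t\sqrt m\to0$ under both laws. Together with $m/n\to0$, this gives $\E|Z-G|\to0$ in \eqref{eq:main}. By the central limit theorem for $G$, both distribution functions of $Z$ converge to that of $\mathcal N(0,1/18)$. The limit is continuous, so the convergence is uniform, and $\ADh_m$ is the same increasing function of $Z$ under both laws.
\end{proof}

Since $\ln\lambda=-2/n+O(n^{-2})$, the boundary between (a) and (b) lies at $t=\frac n4\ln m+O(n)$, and the condition in (c) ends at $t=\frac n2\ln m+O(n)$. The same two lemmas describe the first boundary from the inside. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

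\begin{corollary}[Limiting power]\label{cor:profile}
Let $m\to\infty$, $m/n\to0$ and $t=\frac n4\ln m+sn+o(n)$, with $s\in\mathbb R$ fixed. The rejection region $\{\sqrt{18}\,Z<-z_{1-\alpha}\}$ has level tending to $\alpha$ and power tending to $\Phi\bigl(\sqrt2\,e^{-2s}-z_{1-\alpha}\bigr)$.
\end{corollary}

\begin{proof}
The limit under $\nu$ was found in the proof of (b). Under $\Prt$ we have $\lambda^t\sqrt m\to e^{-2s}$, so Lemma~\ref{lem:fixed} gives $K/\sqrt m\to e^{-2s}$ in $L^1$. Then $\|\varepsilon\|_2\to0$ in \eqref{eq:main}, and $\sqrt{18}\,Z$ converges in law to $\mathcal N(-\sqrt2\,e^{-2s},1)$.
\end{proof}

\section{The equilibrium variance}\label{sec:equilibrium}

The proof above never needed the value of $\sigma_m$. For completeness we compute it, by the standard calculation for sums over a uniform permutation \cite{Hoeffding1951}. The formula agrees with \cite[Section~5]{Singhania2026}, and its case $m=n$ is due to Diaconis and Graham \cite{DiaconisGraham1977}.

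\begin{proposition}\label{prop:variance}
For $n\ge2$ and $1\le m\le n$, we have $\sigma_m^2=\gamma+(v-\gamma)/m$, where
\[
v=\frac{(n^2-1)(n^2+2)}{18n^2},\qquad
\gamma=-\frac{(n+1)(n^3-5n^2-4n-10)}{90\,n^2(n-1)} .
\]
\end{proposition}

\begin{proof}
List the sample in random order. Its displacements are then exchangeable, so the formula holds with $v$ the variance of one of them and $\gamma$ the covariance of two. Under $\nu$, one pair (card, position) is a uniform cell of $[n]^2$, and two such pairs are uniform among the $n^2(n-1)^2$ ordered pairs of cells that share no row or column. The first fact gives $v=(n^2-1)/6-\AD_\infty^2$. The symmetric array $|i-j|-\AD_\infty$ has total zero, sum of squares $n^2v$ and row sums $\rho_i=(i-\frac{n+1}2)^2-\frac{n^2-1}{12}$. Inclusion--exclusion over a shared row and a shared column therefore gives
\[
n^2(n-1)^2\gamma=n^2v-2\sum_i\rho_i^2=n^2v-\frac{n(n^2-1)(n^2-4)}{90}.\qedhere
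\]
\end{proof}

Since $v=n^2/18+O(1)$ and $\gamma=-n/90+O(1)$,
\[
\sigma_m^2=\frac{n^2}{18m}\bigl(1+O(m/n)\bigr),\qquad
\frac{\sigma_m}{\AD_\infty}=\frac1{\sqrt{2m}}\bigl(1+O(m/n)\bigr).
\]
In the normal model with mean $\phi\,\AD_\infty$ and variance $n^2/(18m)$, the Fisher information about $\phi$ is $18m\,\AD_\infty^2/n^2=2m(1-n^{-2})^2$. These are Theorems~4.1 and~4.2 of \cite{Singhania2026}. Moreover $\gamma\le v$ by the Cauchy--Schwarz inequality, so $\sigma_m^2$ is smallest at $m=n$. This gives the floor
\[
\frac{\sigma_m^2}{\AD_\infty^2}\ge\frac{\sigma_n^2}{\AD_\infty^2}=\frac{2n^2+7}{5(n-1)^2(n+1)} .
\]

\section{Discussion}\label{sec:discussion}

Parts (a) and (c) allow every $m\le n$ with $m\to\infty$, including the whole deck. Part (b) keeps the two restrictions that it has in \cite{Singhania2026}. It assumes $m=o(n)$, and it compares distribution functions, so it makes no claim about arbitrary tests based on $\ADh_m$. In our proof the first restriction enters through the term $\sqrt{m/n}$ in \eqref{eq:main}. That term cannot be dropped, since Proposition~\ref{prop:variance} gives $\Var_\nu Z=1/18-m/(90n)+o(1)$, whereas $G$ has variance $1/18$. Extending (b) to samples proportional to $n$ would need a finer approximation, which we have not attempted.

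Lemma~\ref{lem:labels} does not depend on the dynamics. It applies to any shuffle started from the identity whose independent steps are conjugation-invariant, such as random $k$-cycles. Only the count of fixed cards has to be redone.

\section{Conclusion}\label{sec:conclusion}

For a conjugation-invariant deck, the sampled displacement is a noisy reading of the number of fixed cards, with noise of order at most $\sqrt m$ on the scale of the count. Under random transpositions the count is about $m\lambda^t$. It reaches order $\sqrt m$ at time $\frac n4\ln m$ and order $1$ at time $\frac n2\ln m$, and these are the two times in the half-window theorem.

\end{document}
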